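# Runaway Bias in Human-AI Self-Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI that is retrained on its users' outputs may homogenize them. We ask where the homogenized output ends up. We use the Bayesian model of Castro, Gao, and Martin, in which users pay to communicate their preferences. Its known collapse results assume a symmetric population, which fixes the AI's default output at the population mean. We show that without symmetry an initially unbiased AI can become infinitely biased. If preferences are bounded below and their upper tail is not extremely thin, the default diverges to $+\infty$ at every positive interaction cost, while the time-averaged variance of outputs vanishes. This covers exponential and lognormal populations, and a normal population truncated from below at any point. For regular tails and high interaction costs, we find the exact speed of divergence. Mixing a share $\alpha$ of representative human data into training stops the drift, and the long-run peak of the bias is then asymptotic to $\sqrt{(\lambda/2)\ln\ln(1/\alpha)}$ as $\alpha\to0$, where $\lambda$ is the interaction cost.

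## 1. Introduction

People who work with a generative AI often keep an output that is close enough, because describing exactly what they want takes effort. Castro et al. (2023) model this choice and study what happens when the resulting outputs train the next AI. They prove that a symmetric, atomless population with bounded support collapses to a single output in finite time. With unbounded support, the most unique users keep communicating and rule out such a collapse.

The same paper studies bias, but for a single round. There, the bias of society's output is at most the bias of the AI, so an unbiased AI creates none. In the collapse results, symmetry keeps the mean output equal to the mean preference at every round.

Many preferences are not symmetric. Consider the length of a report. Nobody wants fewer than zero pages, most people want a few, and some want a great many. Once an AI has settled on a default length, a person who wants a shorter report has a limited amount to gain from correcting it. Among those who want a longer one, the gain has no upper limit. We ask:

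*When preferences are skewed, where does self-training take the AI's default output? Can it create bias in an AI that starts with none, and how much human data is needed to contain it?*

### 1.1. Contributions

We first show that a population bounded on one side has two possible fates. Either outputs converge to a single point, or the default diverges (Theorem 1). There is no diverse steady state and no nontrivial cycle.

Our main result is that divergence occurs under a mild condition on the upper tail, however cheap communication is (Theorem 2). The AI starts with the true distribution of preferences, preferences never change, users act optimally, and training has no statistical error. Yet the default passes every quantile of the population and eventually stays beyond it. The most unique users do prevent convergence to a point, but the result is an unbounded drift with vanishing average diversity. Populations with this behavior lie arbitrarily close to any population with finite variance (Corollary 1).

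We then bound the speed of the drift by the solution of $m'=\mathbb E(\theta-m)_+$, where $\theta$ is a random user's preference. For regular tails and high interaction costs, the bound is attained (Theorem 3). With exponential or truncated normal preferences, the default after $t$ rounds is then asymptotically the preference of the most extreme one user in $t$.

Finally, we study mitigation. Any positive share of representative human data keeps the bias bounded, and we determine its long-run peak, including the leading constant, as that share tends to zero (Theorem 4). Data drawn only from the long tail leaves the bias large: however small its share, the default keeps returning to the preferences of the selected users (Proposition 1).

## 2. Literature review

**Related studies on homogenization.** Our starting point is Castro et al. (2023), whose revised version we cite. Their Theorem 2 bounds societal bias in one round, and their Theorem 3 and Propositions 6 and 7 treat self-training for symmetric populations. Their simulations include one asymmetric mixture, for which they report the variance. Our Lemma 3 adapts their estimate for outputs near the edge of the support. Our proof of Theorem 1 builds on their idea that a limiting edge must erode, and it also has to handle an unbounded support and a moving mean.

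**Related studies on model collapse and bias amplification.** Recursive training can lose tails and diversity (Shumailov et al. 2024, Dohmatob et al. 2024), and real data can stabilize it (Bertrand et al. 2024, Gerstgrasser et al. 2024, Turgeman and Tirer 2026). In recursive Gaussian fitting the mean also moves, but as a martingale driven by sampling error. The drift we find is deterministic and has a direction.

Taori and Hashimoto (2023) bound bias amplification by the learner's calibration error divided by the share of human data. In our model, the bias grows only as the square root of an iterated logarithm of the inverse share. Ferbach et al. (2024) show that curation moves a model toward what its users reward, whereas our loop moves away from almost all users. Wei et al. (2026) obtain lock-in, and Jiang et al. (2019) obtain divergence of user interests, when the system changes preferences. We hold preferences fixed. Baumann et al. (2026) derive welfare losses from rational AI adoption, taking as given that performance declines with use.

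**Related studies on costly participation.** Osborne et al. (2000) show that when attending a meeting is costly, those with extreme positions attend and moderates stay away. A similar selection operates here in each round. Self-training makes it cumulative, since a user who accepts the default is recorded as preferring it.

## 3. Model Setup

We use the self-training loop of Castro et al. (2023), in which everyone works with the AI. A continuum of users has preferences $\theta\sim P$, with mean $\mu_0$ and variance $\sigma^2$. We write $\bar F(x)=P((x,\infty))$. The AI has a prior $\pi$, whose mean $\mu$ is the *default output*.

A user chooses a precision $u\ge0$. If $u=0$, she receives $Y=\mu$. If $u>0$, she sends the signal $s=\theta+Z/\sqrt u$, where $Z$ is an independent standard normal variable, and receives the posterior mean
$$
Y=g_u(s)=\frac{\int x\,e^{-u(x-s)^2/2}\,\pi(dx)}{\int e^{-u(x-s)^2/2}\,\pi(dx)}.
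$$
She minimizes the sum of her fidelity error and her communication cost:
$$
\mathcal L(\theta)=\min_{u\ge0}\left\{\mathbb E_\theta(Y-\theta)^2+\lambda J(u)\right\}.
$$
Here $\lambda>0$ is the interaction cost, and $J(u)=I(\theta;\sqrt u\,\theta+Z)$ is the mutual information under $P$. The symbols $\mathbb E_\theta$ and $\mathbb P_\theta$ average over the noise only, while $\mathbb E$ and $\mathbb P$ also average over users.

The loop starts from the unbiased prior $\pi_0=P$. Under $\pi_t$, users have losses $\mathcal L_t$ and outputs $Y_t$, and $\pi_{t+1}$ is the distribution of $Y_t$. Let $\mu_t$ and $V_t$ be the mean and variance of $\pi_t$. The *societal bias* at round $t$ is $|\mathbb EY_t-\mu_0|=|\mu_{t+1}-\mu_0|$. All results hold for every measurable choice of optimal precisions.

In place of symmetry, we assume the following throughout.

**Assumption 1 (A floor).** $P$ is supported in $[0,\infty)$ and has a bounded density and finite variance.

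Some results use conditions on the upper tail.

**Assumption 2 (The tail is not too thin).** For some $k\ge1$, we have $P([x,x+1])\ge\exp(-x^k)$ for all large $x$.

**Assumption 3 (The tail is regular).** $\bar F(2x)\le2^{-12}\bar F(x)$ for all large $x$.

### 3.1. Discussion of the Model

The model is invariant under translation and reflection. Placing the floor at zero is therefore a normalization, and a ceiling gives the mirror image of each result.

Exponential, lognormal, and normal populations truncated from below satisfy all three assumptions. Pareto populations satisfy the first two if the tail index exceeds $2$, and the third if it is at least $12$. We have not optimized this exponent, which is used only for the exact speed.

The absence of a manual option matters. If users can work alone at cost $\Gamma$, each fidelity error is at most $\Gamma$, as Castro et al. (2023) observe. The societal bias is then at most $\sqrt\Gamma$. Our results concern tasks for which that option is impractical.

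## 4. Self-Training: Lock-In and Runaway Bias

### 4.1. The Bounded Side: Diversity Cannot Last

A floor on preferences is enough to rule out a diverse steady state.

**Theorem 1 (Lock-In or Runaway).** *For every $\lambda>0$, exactly one of the following holds.*

1. ***Lock-in:*** *$\mu_t$ converges to a finite limit and $V_t\to0$.*
2. ***Runaway:*** *$\mu_t\to\infty$, $Y_t\to\infty$ in probability, and $\frac1n\sum_{t=1}^nV_t\to0$.*

*If $P$ has bounded support, lock-in occurs.*

The AI's output is an average over its prior, so a signal of finite precision does not reproduce the lowest content in the training data. While the default is bounded, users below it have bounded stakes and choose bounded precision. Each generation therefore loses a little of the low end. The mass left there soon decays doubly exponentially in time, too fast for anyone to recover it. This erosion stops only if the low end catches up with the default or the default escapes.

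### 4.2. The Unbounded Side: The Most Unique Users Move the Default

The upper tail behaves differently. Content lost at any location is resupplied by users farther out, who have enough at stake to keep communicating. We show that these users have a loss of at most order $\ln\theta$, uniformly over time (Lemma 5). Their outputs exclude lock-in.

**Theorem 2 (Runaway Bias).** *Under Assumption 2, runaway occurs for every $\lambda>0$. In particular, the societal bias and the population's average loss both tend to infinity.*

The limitation in Theorem 1 is thus not removed by a long tail: the average variance of outputs still vanishes. Lowering the interaction cost to any fixed positive level does not stop the drift either. Nor does the skew need to be large.

**Corollary 1 (Unbiasedness Is Fragile).** *Fix any $\lambda>0$.*

1. *If the population is standard normal conditioned on $\theta\ge-B$, for any finite $B$, then $\mu_t\to+\infty$.*
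2. *Every distribution on $\mathbb R$ with finite variance is a limit, in the Wasserstein-2 distance, of populations for which $\mu_t\to+\infty$. It is also a limit of populations for which $\mu_t\to-\infty$.*

### 4.3. The Speed of the Drift

Suppose that users below the default accept it and users above it obtain their preference. The default would then rise in one round by $G(\mu_t)$, where $G(x)=\mathbb E(\theta-x)_+$. Let $m$ solve
$$
m'(t)=G(m(t)),\qquad m(0)=0.
$$

**Theorem 3 (Speed of Runaway).** *Suppose Assumption 2 holds.*

1. *For every $\lambda>0$, we have $\limsup_t\mu_t/m(t)\le1$.*
2. *If Assumption 3 also holds, there is $\lambda_0$, depending only on $P$, such that for every $\lambda\ge\lambda_0$,*
$$
\mu_t/m(t)\to1\qquad\text{and}\qquad V_t\to0.
$$

The speed in item 2 does not depend on $\lambda$. Three examples follow by solving the differential equation.

| Population | Asymptotic default |
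|---|---|
| Exponential with mean $1$ | $\ln t$ |
| Standard normal truncated from below | $\sqrt{2\ln t}$ |
| $\bar F(x)=(1+x)^{-\gamma}$, $\gamma\ge12$ | $\left(\gamma t/(\gamma-1)\right)^{1/\gamma}$ |

In the first two cases, this is asymptotically the $(1-1/t)$-quantile of the population. Item 2 also gives a death spiral in the sense of Castro et al. (2023), that is, vanishing variance, for populations with unbounded support. Nearly all users produce nearly the same output, and that output moves ever farther from what they want.

## 5. Mitigation Strategies: Human Data Can Stop the Drift

Following Castro et al. (2023), we let the trainer mix in human data from a distribution $h$ on $[0,\infty)$ with finite variance:
$$
\pi_{t+1}=(1-\alpha)\,\mathrm{Law}(Y_t)+\alpha h,\qquad 0<\alpha<1. \tag{1}
$$
The default $\mu_t$ is still the mean of $\pi_t$.

### 5.1. Representative data

**Theorem 4 (Human Data Caps the Bias).** *Let $h=P$, suppose Assumption 2 holds, and fix $\lambda>0$. The default is bounded for every $\alpha\in(0,1)$. As $\alpha\downarrow0$,*
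$$
\limsup_{t\to\infty}\mu_t\;\sim\;\sup_{t\ge0}\mu_t\;\sim\;\sqrt{\frac\lambda2\,\ln\ln\frac1\alpha}.
$$

The two logarithms have separate sources. A user needs precision of order $\ln(1/\alpha)$ to retrieve content of prior mass $\alpha$, and the cost of a signal is logarithmic in its precision. A typical user gains about $\mu_t^2$ by retrieving it. Balancing this gain against the cost $\frac\lambda2\ln\ln(1/\alpha)$ gives the formula. A very small share of human data is effective because it keeps ordinary content within users' reach.

### 5.2. Data from the most unique users

Castro et al. (2023) find numerically that data from the tails is especially good at preserving diversity. They sample both tails. In a skewed population, however, the users farthest from the mean may all be on one side.

**Proposition 1 (One-Sided Curation).** *If $h$ is supported in $[q,\infty)$, then $\limsup_t\mu_t\ge q$ for every $\alpha\in(0,1)$ and every $\lambda>0$.*

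For an exponential population with mean $1$, the most unique $1\%$ of users have $\theta\ge\ln100\approx4.6$. Injecting only their data leaves the default with a long-run peak at least $3.6$ standard deviations above the mean. To control bias, the data must also represent the bounded side, even though those users are close to the mean.

## 6. Conclusions

Self-training on rationally produced outputs can create unbounded bias from an unbiased start. A floor on preferences makes the low end of the prior erode, while a long upper tail is continually renewed. Representative human data stops the resulting drift, even in very small amounts. Since the drift occurs while variance is small, monitoring diversity alone does not reveal its size.

Our results have limits. For small $\lambda$, we prove divergence and an upper bound on its speed, but no matching lower bound, and we show that variance vanishes only on average over time. The threshold $\lambda_0$ is not explicit. All statements are asymptotic, and for a nearly symmetric population the drift may start very late. Finally, divergence requires unbounded preferences. A bounded skewed population locks in by Theorem 1, and the location of its limit remains open.

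## References

Baumann F, Akçay E, Plotkin JB (2026) Generative artificial intelligence reduces social welfare through model collapse. arXiv:2604.21853.

Bertrand Q, Bose AJ, Duplessis A, Jiralerspong M, Gidel G (2024) On the stability of iterative retraining of generative models on their own data. *International Conference on Learning Representations*.

Brown LD, Purves R (1973) Measurable selections of extrema. *Annals of Statistics* 1(5):902–912.

Castro F, Gao J, Martin S (2023) Human-AI interactions and societal pitfalls. arXiv:2309.10448, revised version.

Cover TM, Thomas JA (2006) *Elements of Information Theory*, 2nd ed. (Wiley).

Dohmatob E, Feng Y, Yang P, Charton F, Kempe J (2024) A tale of tails: Model collapse as a change of scaling laws. *International Conference on Machine Learning*.

Dupuis P, Ellis RS (1997) *A Weak Convergence Approach to the Theory of Large Deviations* (Wiley).

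Ferbach D, Bertrand Q, Bose AJ, Gidel G (2024) Self-consuming generative models with curated data provably optimize human preferences. *Advances in Neural Information Processing Systems*.

Gerstgrasser M, Schaeffer R, Dey A, et al. (2024) Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. *Conference on Language Modeling*.

Jiang R, Chiappa S, Lattimore T, György A, Kohli P (2019) Degenerate feedback loops in recommender systems. arXiv:1902.10730.

Osborne MJ, Rosenthal JS, Turner MA (2000) Meetings with costly participation. *American Economic Review* 90(4):927–943.

Shumailov I, Shumaylov Z, Zhao Y, Papernot N, Anderson R, Gal Y (2024) AI models collapse when trained on recursively generated data. *Nature* 631:755–759.

Taori R, Hashimoto TB (2023) Data feedback loops: Model-driven amplification of dataset biases. *International Conference on Machine Learning*.

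Turgeman R, Tirer T (2026) Model collapse is avoidable even as real data vanishes: A sharp criterion for iterative Gaussian estimation. arXiv:2611.00259.

Wei X, Xie T, Zhu D, Zhang X (2026) Self-consuming generative models with co-evolving human preferences. arXiv:2610.09415.

---

# Online Supplement

## A. Properties of Users' Optimal Decisions

In this section, $\pi$ is any prior on $[0,\infty)$ with mean $\mu$ and finite variance $V$.

**The communication cost.** There is $\nu\in(0,1]$, depending only on $P$, such that
$$
\tfrac12\ln(1+\nu u)\le J(u)\le\tfrac12\ln(1+\sigma^2u). \tag{2}
$$
The upper bound is the Gaussian maximum-entropy bound. The lower bound is the entropy power inequality, which applies because a bounded density has differential entropy greater than $-\infty$ (Cover and Thomas 2006).

We use two further standard facts, both proved without symmetry in the supplement of Castro et al. (2023). The cost $J$ is continuous on $[0,\infty)$. The posterior mean $g_u$ is continuously differentiable, and $g_u'(s)$ equals $u$ times the posterior variance.

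**Existence of optimal signals.** For $u\ge0$, the output is the mean of $\pi$ reweighted by $\exp\{(u\theta+\sqrt uZ)x-ux^2/2\}$. This weight is at most $\exp\{(\sqrt u\theta+Z)^2/2\}$, so for each $Z$ the output is continuous in $(\theta,u)$. By Fatou's lemma, the objective is jointly lower semicontinuous. By (2), it diverges as $u\to\infty$. A minimizer therefore exists and can be chosen measurably in $\theta$ (Brown and Purves 1973). Part (c) below shows that every prior of the loop has finite variance.

Let $\chi(x)=\mathbb E[\theta(\theta-x)_+]$. This function decreases to zero as $x\to\infty$.

**Lemma 1 (Comparison with the default).** *Under optimal signals:*

*(a) $\mathbb E_\theta(Y-\theta)^2\le\mathcal L(\theta)\le(\theta-\mu)^2$ and $u\le(e^{2\mathcal L(\theta)/\lambda}-1)/\nu$.*

*(b) $\mathbb E_\theta(Y-\mu)^2+\lambda J(u)\le2(\theta-\mu)\,\mathbb E_\theta(Y-\mu)$ and $\mathbb E_\theta(Y-\mu)^2\le4(\theta-\mu)^2$.*

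*(c) $\mathbb E_\theta Y\le\mu+2(\theta-\mu)_+$ and $\mathbb EY^2\le\mu^2+4\chi(\mu)$.*

*(d) Along any sequence of priors and interaction costs for which $\mu$ is bounded and $Y-\mu\to0$ in probability, $\mathbb E(Y-\mu)^2\to0$.*

*Proof.* Precision zero has loss $(\theta-\mu)^2$. With (2), this gives (a). Expanding $\mathbb E_\theta(Y-\theta)^2+\lambda J(u)\le(\theta-\mu)^2$ around $\mu$ gives the first claim of (b). The triangle inequality in $L^2$ gives the second. Since $\theta\ge0$, it also gives
$$
(\mathbb E_\theta Y^2)^{1/2}\le\theta+|\theta-\mu|=\mu+2(\theta-\mu)_+.
$$
The square of the right side is $\mu^2+4\theta(\theta-\mu)_+$, which proves (c).

For (d), let $S=\mathbb E(Y-\mu)^2$ and $\eta>0$. By (b) and the Cauchy–Schwarz inequality,
$$
S\le2\eta\,\mathbb E|\theta-\mu|+2\sqrt{S\beta_\eta},\qquad \beta_\eta=\mathbb E\left[(\theta-\mu)^2;\,|Y-\mu|>\eta\right].
$$
Hence $S\le4\eta\,\mathbb E|\theta-\mu|+4\beta_\eta$. Along the sequence, $\beta_\eta\to0$ by uniform integrability. Now let $\eta\downarrow0$. ∎

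**Lemma 2 (The cost of reaching rare content).** *Let $Q$ be the posterior given $u>0$ and $s$, and let $\mathrm{KL}$ denote relative entropy. For every bounded interval $I$ with $\pi(I)>0$,*
$$
\mathrm{KL}(Q\|\pi)+\frac u2\int(x-s)^2\,Q(dx)\le\ln\frac1{\pi(I)}+\frac u2\sup_{x\in I}(x-s)^2. \tag{3}
$$
*Consequently, if $\pi([\theta-\rho,\theta+\rho])\ge e^{-H}$ with $H\ge1$, then*
$$
\mathcal L(\theta)\le(\rho+4)^2+\frac\lambda2\ln(1+\sigma^2H). \tag{4}
$$

*Proof.* By Bayes' rule, the left side of (3) equals $-\ln\int e^{-u(x-s)^2/2}\pi(dx)$. Restricting this integral to $I$ proves (3).

For (4), consider the precision $u=H$. By (3) and Jensen's inequality, $(Y-s)^2\le2+(|s-\theta|+\rho)^2$. Since $|s-\theta|\le|Z|$, we get $|Y-\theta|\le\rho+\sqrt2+2|Z|$. The fidelity error is thus at most $(\rho+4)^2$, and (2) bounds the communication cost. ∎

For $0\le a\le K$, define the prior's weighted mass on each side of $a$:
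$$
\Lambda_a(\pi)=\int(a-x)_+\,\pi(dx),\qquad A_{a,K}(\pi)=\int_{[a,K]}(x-a)\,\pi(dx).
$$
We will use $\Lambda_a(\pi)\le a\,\pi([0,a))$ and $\Lambda_{a+r}(\pi)\le\Lambda_a(\pi)+r$ for $r\ge0$.

**Lemma 3 (Erosion of the low end).** *Let $K,U>0$, and suppose every user with $\theta\le3K$ chooses $u\le U$. Suppose that $A_{a,K}(\pi)>0$ and $\Lambda_a(\pi)\le\delta A_{a,K}(\pi)$, where $\delta>0$ and $\ln(1/\delta)\ge16K^2U$. Then $\mathbb P(Y<a)\le\delta^4$.*

*Proof.* Let $L=\ln(1/\delta)$, and fix a user. Since $A_{a,K}>\Lambda_a$, the default exceeds $a$, so we may assume $u>0$. Write $w(x)=e^{-u(x-s)^2/2}$. If $Y<a$, then
$$
\int(a-x)_+w\,d\pi>\int_{[a,K]}(x-a)w\,d\pi .
$$
There are therefore $0\le x\le a\le x'\le K$ with $w(x)/w(x')>1/\delta$. It follows that
$$
L<u(x'-x)\left(\frac{x+x'}2-s\right)\le uK(K-s)_+.
$$
Substituting $s=\theta+Z/\sqrt u$ gives
$$
-Z>\sqrt u\,(\theta-K)+\frac L{K\sqrt u}.
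$$
If $\theta>3K$, the right side is at least $\sqrt{8L}$, by the arithmetic-geometric mean inequality. If $\theta\le3K$, then $K\sqrt u\le\sqrt L/4$, and the right side is at least $4\sqrt L-\sqrt L/4\ge\sqrt{8L}$. In both cases, the Gaussian tail bound gives probability at most $e^{-4L}$. ∎

## B. Results in Section 4

### B.1. Proofs for Section 4.1

Lemma 1(c) gives
$$
\mu_{t+1}^2+V_{t+1}\le\mu_t^2+4\chi(\mu_t). \tag{5}
$$
We first show that a sufficiently depleted low end never recovers, even if the default later grows.

**Lemma 4 (Erosion is permanent).** *For every $B>0$ there is $\varepsilon_0\in(0,1/4]$, independent of $t$, with the following property. If $\mu_t\le B$, $0\le b\le B$, and $\pi_t([0,b))\le\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, then*
$$
\pi_{t+j}\big([0,\,b-8B\sqrt\varepsilon)\big)\le\varepsilon^{2^j}\qquad\text{for all }j\ge0.
$$

*Proof.* *Step 1: affordable precision grows slowly.* Let $\kappa=\lambda/200$, and choose $x_\kappa$ with $4\chi(x_\kappa)\le\kappa$. By (5), the squared default rises by at most $\kappa$ from a default above $x_\kappa$. From a default below $x_\kappa$, it ends at most at $x_\kappa^2+4\chi(0)$. Hence
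$$
\mu_{t+j}^2\le C_1+\kappa j,\qquad C_1=\max\{B^2,\,x_\kappa^2+4\chi(0)\}.
$$
Set $K_j=2\sqrt{C_1+\kappa j}$. At round $t+j$, Lemma 1(a) shows that users with $\theta\le3K_j$ choose precision at most
$$
U_j=e^{18K_j^2/\lambda}/\nu=e^{72C_1/\lambda+0.36j}/\nu.
$$
Since $0.36<\ln2$, we can choose $\varepsilon_0\le1/4$ so that $2^{j-1}\ln(1/\varepsilon_0)\ge16K_j^2U_j$ for all $j\ge0$.

*Step 2: induction.* Let $\varepsilon_j=\varepsilon^{2^j}$ for $j\geq 0$ (so the index now counts rounds), and set $b_0=b$ and $b_{j+1}=b_j-4B\sqrt{\varepsilon_j}$. Then $b_j\ge b-8B\sqrt\varepsilon$ for all $j$. We show that $\pi_{t+j}([0,b_j))\le\varepsilon_j$.

Assume this for $j$. If $b_{j+1}\le0$, there is nothing to prove. Otherwise, put $a=b_{j+1}$, so that $\Lambda_a(\pi_{t+j})\le B\varepsilon_j$. Markov's inequality gives $\pi_{t+j}([b_j,K_j])\ge1-\frac14-\frac12$. Therefore $A_{a,K_j}(\pi_{t+j})\ge B\sqrt{\varepsilon_j}$. By Step 1, Lemma 3 applies with $\delta=\sqrt{\varepsilon_j}$ and gives $\pi_{t+j+1}([0,a))\le\varepsilon_j^2=\varepsilon_{j+1}$. ∎

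**Proof of Theorem 1.** We distinguish two cases.

*Case 1: $\liminf_t\mu_t<\infty$.* Define the limiting lower edge
$$
R=\sup\{a\ge0:\pi_t([0,a))\to0\}.
$$
Then $R\le\liminf_t\mu_t$, and $\Lambda_R(\pi_t)=\int_0^R\pi_t([0,a))\,da\to0$. We show that $\mu_t\to R$.

Suppose instead that $\limsup_t\mu_t>R+\eta$ for some $\eta>0$. Choose $B_0>\max\{R+\eta,\liminf_t\mu_t\}$. There are infinitely many $t$ with
$$
\mu_{t-1}\le B_0\qquad\text{and}\qquad\mu_t\ge R+\eta. \tag{6}
$$
This is immediate if the default is eventually at most $B_0$. Otherwise, it crosses $B_0$ upward infinitely often.

At the times (6), inequality (5) bounds the second moments of $\pi_t$ and $\pi_{t+1}$ by $B^2=B_0^2+8\chi(0)$. Let $K=\max\{B,4B^2/\eta\}$. For $0<r\le\eta/4$,
$$
A_{R+r,K}(\pi_t)\ge\mu_t-(R+r)-\int_{x>K}x\,d\pi_t\ge\eta/2.
$$
Users with $\theta\le3K$ choose precision at most $U=e^{18K^2/\lambda}/\nu$. None of $B$, $K$, and $U$ depends on $r$.

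Put $\delta=4r/\eta$. Fix $r$ so small that $\ln(1/\delta)\ge16K^2U$, that $\delta^4$ is below the threshold of Lemma 4, and that $8B\delta^2\le r/2$. For a sufficiently large $t$ satisfying (6), we have $\Lambda_{R+r}(\pi_t)\le2r$. Lemma 3 gives $\pi_{t+1}([0,R+r))\le\delta^4$. Lemma 4 then gives $\pi_n([0,R+r/2))\to0$ as $n\to\infty$, contradicting the definition of $R$.

Thus $\mu_t\to R$, and $\int|x-R|\,d\pi_t=\mu_t-R+2\Lambda_R(\pi_t)\to0$. So $Y_t-\mu_t\to0$ in probability, and Lemma 1(d) gives $V_t\to0$.

*Case 2: $\mu_t\to\infty$.* Summing (5) yields
$$
\sum_{t=1}^nV_t\le\mu_0^2+4\sum_{t<n}\chi(\mu_t)=o(n).
$$
Suppose $\pi_t([0,K])$ were bounded away from zero along a subsequence, for some $K$. Then (4), with $\rho=\theta+K$, would bound $\mathbb E(Y_t-\theta)^2$ and hence $\mu_{t+1}$ along that subsequence. This is impossible, so $Y_t\to\infty$ in probability.

Finally, outputs lie in the convex hull of the prior's support. A bounded population therefore falls under Case 1. ∎

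### B.2. Proofs for Section 4.2

The next lemma also covers training with representative human data, for use in Section C.

**Lemma 5 (Renewal of the upper tail).** *Suppose Assumption 2 holds, and consider (1) with $h=P$ and any $\alpha\in[0,1)$. There are constants $x_0$ and $C$, depending only on $P$ and $\lambda$, with the following property. Let $X_0=x_0$ and $X_{t+1}=\max\{x_0,\mu_t,X_t/2\}$. For all $t$ and all $x\ge X_t$,*
$$
\pi_t([x,x+1])\ge\exp(-x^{k+4}), \tag{7}
$$
$$
\mathcal L_t(x)\le C\ln x. \tag{8}
$$

*Proof.* By (4) with $\rho=1$, (7) implies (8). We prove (7) by induction, together with the following claim for $x\ge X_t$:
$$
\text{some unit interval }I\subset[x,3x]\text{ has }\pi_t(I)\ge\exp(-x^{k+1}). \tag{9}
$$
Each of (7) and (9) will imply the other at the next round. Constants $C$ do not depend on $x_0$, which we take sufficiently large.

The population $P$ satisfies (7), and it satisfies the bound in (9) for every unit interval in $[x,3x]$. This proves the base case. It also shows that we need only prove the induction step for $\mathrm{Law}(Y_t)$. Fix $x\ge X_{t+1}$, so that $x\ge\mu_t$ and $2x\ge X_t$.

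*Step 1: the next prior satisfies (9).* By (8), users in $[2x,2x+1]$ have fidelity error at most $x^2/8$. With probability at least $1/2$, each has an output in $[3x/2,5x/2+1]$. This interval is covered by at most $x+2$ unit intervals inside $[x,3x]$. One of them receives mass at least
$$
\frac{\exp(-(2x)^k)}{2x+4}\ge\exp(-x^{k+1}).
$$

*Step 2: some users choose a moderate precision.* Apply (9) at $2x$ to obtain a unit interval $I\subset[2x,6x]$ with $\pi_t(I)\ge\exp(-(2x)^{k+1})$. For $\theta\in I$, (4) gives
$$
\mathcal L_t(\theta)\le25+\frac\lambda2\ln\left(1+\sigma^2(2x)^{k+1}\right).
$$
Hence $u\le Cx^{k+1}$ by Lemma 1(a), and $\mathbb P_\theta(Y_t\le x+1)<0.1$ by Chebyshev's inequality. In particular, $u>0$.

At $s=0$, the likelihood is decreasing on $[0,\infty)$, so $g_u(0)\le\mu_t\le x$. Since $g_u$ is nondecreasing, $\mathbb P_\theta(s\le0)<0.1$. This forces $\sqrt u\,\theta>1$, and so $\sqrt u\ge1/(6x)$. Similarly, $\mathbb P_\theta(s\le\theta)=1/2$ forces $g_u(\theta)>x+1$.

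*Step 3: their noise fills $[x,x+1]$.* By Markov's inequality, $\pi_t([0,6x])\ge1/2$. Applying (3) to this interval gives $g_u'(s)\le2+36ux^2$ for $s\in[0,\theta]$. As $s$ runs from $0$ to $\theta$, the output crosses $[x,x+1]$. It therefore stays in $[x,x+1]$ on an interval of signals of length at least $1/(2+36ux^2)$.

The signal's density on $[0,\theta]$ is at least $e^{-18ux^2}/(16x)$. Thus $\mathbb P_\theta(Y_t\in[x,x+1])\ge\exp(-Cx^{k+3})$. Integrating over $I$, which has population mass at least $\exp(-(6x)^k)$, proves (7) at the next round. ∎

**Proof of Theorem 2.** Suppose lock-in occurs at $R$. Then $\mu_t$, and hence $X_t$, is bounded. For a fixed $x>\max\{R,\sup_tX_t\}$, (7) bounds $\pi_t([x,x+1])$ away from zero. This contradicts convergence to the point $R$. By Theorem 1, runaway occurs. Finally,
$$
\mathbb E\mathcal L_t(\theta)\ge\mathbb E(Y_t-\theta)^2\ge(\mu_{t+1}-\mu_0)^2\to\infty.\qquad∎
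$$

**Proof of Corollary 1.** After translation, the population in item 1 satisfies Assumptions 1 and 2.

For item 2, let $\theta$ have the given distribution, and let $W$ be an independent standard exponential variable. The variable $\max\{\theta,-n\}+W/n$ converges to $\theta$ in $L^2$. It is bounded below and has finite variance. Its density is at most $n$ and is at least a positive constant times $e^{-nx}$ for large $x$. Theorem 2 applies to it. Reflection gives the other direction. ∎

### B.3. Proofs for Section 4.3

Let $T(x)=\int_0^xdy/G(y)$, so that $m=T^{-1}$. Since $G$ is positive and decreasing, $m$ is increasing, concave, and unbounded.

**Proof of Theorem 3, item 1.** Fix $\varepsilon>0$, and let $M_t=\max_{j\le t}\mu_j$. For large $t$ we have $X_t\le M_t$. By (8), users above $M_t$ then satisfy $\mathbb E_\theta Y_t\le(1+\varepsilon)\theta$. By Lemma 1(c), the expected output is at most $\mu_t$ for users below $\mu_t$, and at most $2M_t-\mu_t$ for users in $(\mu_t,M_t]$. Therefore
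$$
\mu_{t+1}-M_t\le(M_t-\mu_t)\left(2\bar F(\mu_t)-1\right)+\mathbb E\big((1+\varepsilon)\theta-M_t\big)_+.
$$
If $\mu_t\ge2\mu_0$, the first term is nonpositive. Otherwise, Lemma 1(c) gives $\mu_{t+1}\le4\mu_0\le M_t$.

In both cases, $w_t=M_t/(1+\varepsilon)$ satisfies $w_t\le w_{t+1}\le w_t+G(w_t)$. Convexity of $G$ gives $G(w_{t+1})\ge G(w_t)(1-\bar F(w_t))$. Hence
$$
T(w_{t+1})-T(w_t)\le\frac1{1-\bar F(w_t)}\to1.
$$
So $T(w_t)\le(1+o(1))t$, and concavity of $m$ gives $w_t\le(1+o(1))m(t)$. Let $\varepsilon\downarrow0$. ∎

For item 2, we must show that users below the default do not offset the upward pull. We construct a class of priors that the loop cannot leave and under which these users barely communicate. From now on, Assumption 3 holds. Summing over dyadic intervals gives, for large $x$,
$$
\mathbb E[\theta^2;\theta>x]\le Cx^2\bar F(x)\le C'x^{-10}. \tag{10}
$$

For a prior $\pi$, put $K=1+\mu$, $r=K^{-4}$, and $f(x)=e^{(\mu-x)/r}$. Call $\pi$ *narrow* if
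$$
V\le K^{-9}\qquad\text{and}\qquad\int e^{f}\,d\pi\le e^2.
$$
The second condition makes the mass below the default decay doubly exponentially on the scale $r$.

We will also use the following representation. Let $\xi=x-\mu$, $z=Z+\sqrt u(\theta-\mu)$, and $\ell=\exp(\sqrt u\,\xi z-u\xi^2/2)$. Bayes' rule and Jensen's inequality give
$$
\mu-Y=\frac{\int\xi(1-\ell)\,d\pi}{\int\ell\,d\pi},\qquad\int\ell\,d\pi\ge e^{-uV/2}. \tag{11}
$$

**Lemma 6 (Narrow priors stay narrow).** *There are constants $K_*$ and $C$, depending only on $P$, such that the following holds for all $\lambda\ge1$. If $\pi$ is narrow and $\mu\ge K_*$, then the distribution of $Y$ is narrow and $\mathbb E(Y-\mu)^2\le K^{-9}/2$. Moreover, every user with $\theta\le\mu$ satisfies*
$$
\mathbb E_\theta(\mu-Y)\le CK^{-3/2}V,\qquad\mathbb E_\theta(\mu-Y)^2\le V/4. \tag{12}
$$

*Proof.* Throughout, $K$ is sufficiently large. Write
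$$
y=\mu-Y,\qquad\varphi=f(Y)=e^{y/r},\qquad\beta=\big(u(\mu-\theta)-\sqrt uZ\big)_+ .
$$
When $u>0$, we have $\beta=u(\mu-s)_+$.

*Step 1: how far a signal can lower the output.* We claim that
$$
\varphi\le3+2y_+\beta. \tag{13}
$$
This is clear if $y<r$. Suppose $y\ge r$, so that $u>0$. The interval $I=[\mu-r,\mu+r]$ has mass at least $1/2$, by Chebyshev's inequality. For $x\in I$, we have $0\le x-Y\le2y$ and $x+Y\le2\mu$. Thus
$$
(x-s)^2-(Y-s)^2=(x-Y)(x+Y-2s)\le4y(\mu-s)_+.
$$
By (3) and Jensen's inequality, $\mathrm{KL}(Q\|\pi)\le\ln2+2y\beta$.

The Donsker–Varadhan inequality states that $\int f\,dQ\le\mathrm{KL}(Q\|\pi)+\ln\int e^fd\pi$ for bounded measurable $f$ (Dupuis and Ellis 1997). Our $f$ is convex and bounded on $[0,\infty)$, so $\varphi\le\int f\,dQ\le2+\ln2+2y\beta$. This proves (13).

Since $y_+\le r\varphi^{1/2}$, we have $2y_+\beta\le\varphi/2+2r^2\beta^2$. Hence
$$
\varphi\le6+4r^2\beta^2. \tag{14}
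$$

*Step 2: users below the default choose low precision.* Let $\theta\le\mu$. Then $\beta\le uK+\sqrt u|Z|$, so (14) gives $\mathbb E_\theta\varphi\le8(1+u)^2$. By Jensen's inequality, $\mathbb E_\theta y\le r\ln(8(1+u)^2)$. Lemma 1(b) and (2) now yield
$$
\frac\nu2\ln(1+u)\le\lambda J(u)\le2K^{-3}\ln\left(8(1+u)^2\right).
$$
For large $K$, this forces $u\le CK^{-3}\le K^{-2}$.

*Step 3: proof of (12).* For the same users, $|z|\le|Z|+1$. Put $\tau=\sqrt u|\xi|$. If $\xi>0$, then
$$
1-\ell\le\min\{1,\tau|z|+\tau^2/2\}\le\tau e^{|z|}.
$$
If $\xi\le0$, then $\tau\le\sqrt uK\le1$, and $\ell-1\le e^{\tau|z|}-1\le\tau e^{|z|}$.

In both cases, $\xi(1-\ell)\le\sqrt u\,\xi^2e^{|z|}$. By (11), $y\le2\sqrt u\,Ve^{|Z|+1}$, which gives the first bound in (12). The second follows from Lemma 1(b):
$$
\mathbb E_\theta y^2\le2(\mu-\theta)\,\mathbb E_\theta y\le CK^{-1/2}V\le V/4.
$$

*Step 4: a bound for every user.* We show that
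$$
\varphi\le7+Z^2/8. \tag{15}
$$
For $\theta\le\mu$, this follows from (14) and $\beta\le1+|Z|$. Now let $d=\theta-\mu>0$. Then $\beta\le\min\{\sqrt u|Z|,\,Z^2/(4d)\}$. If $y\le d/4$, (13) gives (15).

If $y>d/4$, then Lemma 1(a), $\lambda\ge1$, and $y\le K$ give
$$
\sqrt u\le e^{16y^2}/\sqrt\nu\le\varphi^{1/4}/\sqrt\nu.
$$
Also $y\le2r\varphi^{1/4}$. Therefore
$$
2y\beta\le4r|Z|\varphi^{1/2}/\sqrt\nu\le\varphi/2+8r^2Z^2/\nu,
$$
and (13) again gives (15).

*Step 5: the next prior is narrow.* Use hats for its parameters. By (12), Lemma 1(b), and (10),
$$
\mathbb Ey^2\le V/4+4\,\mathbb E(\theta-\mu)_+^2\le K^{-9}/2.
$$
Hence $|\hat\mu-\mu|\le K^{-9/2}$ and $\hat V\le K^{-9}/2\le\hat K^{-9}$.

For $0\le x\le\hat\mu$, the exponents of $\hat f(x)$ and $f(x)$ differ by at most $CK^4|\hat\mu-\mu|\le CK^{-1/2}$. For $x>\hat\mu$, we have $\hat f(x)\le1$. Thus $\hat f\le\frac54\max\{f,1\}$ on $[0,\infty)$.

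By Chebyshev's inequality, the event $\{\varphi>6/5\}$ has probability at most $C/K$. Outside this event, $\hat f(Y)\le3/2$. By (15), $\mathbb Ee^{2\hat f(Y)}\le\mathbb Ee^{35/2+5Z^2/16}<\infty$. The Cauchy–Schwarz inequality gives
$$
\mathbb Ee^{\hat f(Y)}\le e^{3/2}+CK^{-1/2}\le e^2.\qquad∎
$$

**Lemma 7 (High costs produce narrow priors).** *For every $B>0$ there is $\lambda_0\ge1$ with the following property. If $\lambda\ge\lambda_0$, $\mu\le B$, and $V\le\max\{1,\sigma^2\}$, then the distribution of $Y$ is narrow.*

*Proof.* Take any sequence of such priors and optimal choices with $\lambda\to\infty$. It suffices to show that the output distributions are eventually narrow.

For each $\theta$, Lemma 1(a) gives $u\to0$. The function $\tau\mapsto e^{\tau z-\tau^2/2}$ has derivative at most $e^{z^2/2}$ in absolute value. By (11),
$$
|Y-\mu|\le e^{uV/2}\sqrt u\,Ve^{z^2/2}\to0
$$
for each $(\theta,Z)$. Lemma 1(d) then gives $\hat V\to0$ and $\hat\mu-\mu\to0$.

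Since $\hat K$ is bounded, the variance condition eventually holds. Moreover, $\hat f(Y)$ is uniformly bounded and tends to $1$ pointwise. So $\mathbb Ee^{\hat f(Y)}\to e<e^2$. ∎

**Proof of Theorem 3, item 2.** Choose $\lambda_0$ from Lemma 7 with $B=\max\{K_*,\mu_0\}$. By Lemmas 6 and 7, $\pi_t$ is narrow for every $t\ge1$. Theorem 2 gives $K_t=1+\mu_t\to\infty$, so $V_t\le K_t^{-9}\to0$. It remains to bound the speed from below. Fix $\varepsilon\in(0,1/4)$, and take $t$ large throughout.

*Step 1: the upward pull.* By Lemma 6, $\mu_{t+1}-\mu_t\to0$. Hence $X_{t+1}-\mu_{t+1}\le\max\{1,(X_t-\mu_t)/2\}$, and eventually $X_t\le\mu_t+1$. Define
$$
p_t=\mathbb E[Y_t-\mu_t;\,\theta>\mu_t].
$$
By Lemma 1(b), every user above the default contributes a nonnegative amount to $p_t$. By (8), those with $(1-\varepsilon)\theta\ge\mu_t$ have $\mathbb E_\theta Y_t\ge(1-\varepsilon)\theta$. Therefore
$$
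p_t\ge(1-\varepsilon)\,G\!\left(\frac{\mu_t}{1-\varepsilon}\right)\qquad\text{and}\qquad p_t\ge\frac{\mu_t}2\bar F(2\mu_t). \tag{16}
$$

*Step 2: the pull controls the variance.* We bound $V_{t+1}\le\mathbb E(Y_t-\mu_t)^2$ in three parts. Users with $\theta\le\mu_t$ contribute at most $V_t/4$, by (12). Users in $(\mu_t,2\mu_t]$ contribute at most $2\mu_tp_t$, by Lemma 1(b). The rest contribute at most $4\,\mathbb E[\theta^2;\theta>2\mu_t]\le C\mu_tp_t$, by (10) and (16). Using also the first bound in (12), we obtain
$$
V_{t+1}\le V_t/4+CK_tp_t,\qquad\mu_{t+1}-\mu_t\ge p_t-CK_t^{-3/2}V_t.
$$

*Step 3: the downward pull is negligible.* Let $\tilde\mu_t=\mu_t-K_t^{-5/4}V_t$, so that $\mu_t-\tilde\mu_t\to0$. Since $K_{t+1}^{-5/4}\le2K_t^{-5/4}$, Step 2 gives
$$
\tilde\mu_{t+1}-\tilde\mu_t\ge\left(1-2CK_t^{-1/4}\right)p_t+\left(\tfrac12K_t^{-5/4}-CK_t^{-3/2}\right)V_t\ge(1-o(1))\,p_t.
$$
Put $w_t=\tilde\mu_t/(1-2\varepsilon)$. Eventually $w_t\ge\mu_t/(1-\varepsilon)$, so (16) gives $w_{t+1}\ge w_t+G(w_t)$.

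Because $G$ is decreasing, $T(w_{t+1})\ge T(w_t)+1$ from some round $t_0$ on. Thus $w_t\ge m(t-t_0)\ge m(t)-t_0G(0)$, and $\liminf_t\mu_t/m(t)\ge1-2\varepsilon$. Letting $\varepsilon\downarrow0$ and using item 1 completes the proof. ∎

## C. Results in Section 5

Both lower bounds rest on the following lemma. It shows that the low end advances by a fixed amount per round when too little data is injected there.

**Lemma 8 (Advance of the low end).** *Consider (1), and let $0<b\le K$ and $U,A_0>0$. Suppose that, for all large $t$, users with $\theta\le3K$ choose $u\le U$, and $A_{a,K}(\pi_t)\ge A_0$ for every $a\in[0,b]$. Suppose $r>0$ satisfies*
$$
\ln\frac{A_0}{2r}\ge16K^2U\qquad\text{and}\qquad b\left[\left(\frac{2r}{A_0}\right)^4+\alpha\,h([0,b))\right]\le r. \tag{17}
$$
*Then $\liminf_t\mu_t\ge b-r$.*

*Proof.* Suppose $t$ is large and $\Lambda_a(\pi_t)\le r$ for some $a\in[0,b]$. Let $a'=\min\{a+r,b\}$, so that $\Lambda_{a'}(\pi_t)\le2r$. Lemma 3 gives $\mathbb P(Y_t<a')\le(2r/A_0)^4$. By (1) and (17),
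$$
\Lambda_{a'}(\pi_{t+1})\le b\,\pi_{t+1}([0,a'))\le r.
$$
Starting from $\Lambda_0=0$ and iterating, we get $\Lambda_b(\pi_t)\le r$ for all large $t$. Finally, $\mu_t\ge b-\Lambda_b(\pi_t)$. ∎

**Proof of Theorem 4.** Write $b_\alpha=\sqrt{(\lambda/2)\ln\ln(1/\alpha)}$.

*Upper bound.* Every prior satisfies $\pi_t\ge\alpha P$, so $\pi_t([0,2\mu_0])\ge\alpha/2$. Apply (4) with $\rho=\theta+2\mu_0$ and $H=\max\{1,\ln(2/\alpha)\}$. This gives
$$
\mathbb E(Y_t-\theta)^2\le\mathbb E(\theta+2\mu_0+4)^2+\frac\lambda2\ln(1+\sigma^2H).
$$
The right side is finite and independent of $t$, and it equals $b_\alpha^2+O(1)$ as $\alpha\downarrow0$. Since $\mu_{t+1}-\mu_0=(1-\alpha)\,\mathbb E(Y_t-\theta)$, the default is bounded and $\sup_t\mu_t\le b_\alpha+O(1)$.

*Lower bound.* Fix $\varepsilon\in(0,1)$, and let $D=(1-\varepsilon)b_\alpha$. Suppose that $\limsup_t\mu_t<D$. We derive a contradiction when $\alpha$ is small.

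For small $\alpha$ we have $D\ge x_0$, so $\mu_t\le D$ and $X_t\le D$ for all large $t$. Set $b=D+1$ and $K=D+3$. By (7), applied to $[D+2,D+3]$, the mass condition of Lemma 8 holds with $A_0=\exp(-(D+2)^{k+4})$.

Users with $\theta\le D$ have loss at most $D^2$, by Lemma 1(a). Users with $D<\theta\le3K$ have loss at most $C\ln(3K)\le D^2$, by (8). The precision condition therefore holds with
$$
U=e^{2D^2/\lambda}/\nu=\big(\ln(1/\alpha)\big)^{(1-\varepsilon)^2}/\nu.
$$
Both $K^2U$ and $\ln(1/A_0)$ are $o(\ln(1/\alpha))$. So $r=\sqrt\alpha$ satisfies (17) for all small $\alpha$. Lemma 8 gives $\liminf_t\mu_t\ge D+1-\sqrt\alpha>D$, a contradiction.

Hence $\limsup_t\mu_t\ge(1-\varepsilon)b_\alpha$ for all small $\alpha$. Together with the upper bound, this proves the theorem. ∎

**Proof of Proposition 1.** Suppose that $\limsup_t\mu_t<b<q$ for some $b$. Choose $K\ge q$ with $h([q,K])\ge1/2$. For $t\ge1$ and $a\le b$, the injected data gives $A_{a,K}(\pi_t)\ge\alpha(q-b)/2$. For large $t$, Lemma 1(a) shows that users with $\theta\le3K$ choose precision at most $e^{18K^2/\lambda}/\nu$.

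Since $h([0,b))=0$, every sufficiently small $r$ satisfies (17). Lemma 8 gives $\liminf_t\mu_t\ge b$, a contradiction. ∎
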